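# Approximation of Continuous Shift-Invariant Systems on $\mathbf R^n$ by Convolutional Networks: Memory Costs a Bounded Number of Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feedforward networks whose synapses are convolution filters on $\mathbf R^n$ and whose neurons all use one *prescribed* bounded Borel sigmoidal function. The inputs are bounded signals with $q$ components, forming a weak\* compact shift-invariant set. The target is a weak\* continuous shift-invariant system with scalar output. If the system vanishes on constant inputs, then $n(2q+3)$ neurons in four hidden layers approximate it uniformly to *every* accuracy. For a scalar time signal this is *five* neurons. For a continuous sigmoid and a general system, the least number of neurons equals, up to this additive constant, the least number needed for the response to constant inputs, a function of only $q$ variables. The filters are two-sided in general. They can be taken causal for a causal system with one scalar time input, provided the input set contains no constant. The additive constant cannot be smaller than $q$, and in discrete time exponentially many logistic neurons may be needed. No bound on the complexity of the filters is claimed.

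**Key words:** Approximation theory, neural networks, dynamical systems, approximately finite memory, neural operators, dither.

## 1 Introduction

Cybenko [2] showed that sums of sigmoidal units approximate continuous functions of finitely many variables. For systems with memory, Palm [3] and Boyd and Chua [4] obtained approximation by polynomial models, and Sandberg [5] obtained sigmoidal approximation in discrete time. In 1993, Chen and Chen [1] treated continuous functionals on compact sets of functions, with an arbitrary bounded sigmoid. They deduced that the output at a given point of a system with approximately finite memory on $\mathbf R^n$ is approximated by

$$\sum_{i=1}^N c_i\,\sigma\Big(\sum_j \xi_{ij}\,u(x_j)+b_i\Big). \tag{1}$$

For a shift-invariant system, (1) is a bank of linear filters followed by $N$ neurons.

Later architectures also place filters *between* the neurons [6]. Universality is known for convolutional networks [7], Fourier neural operators [8] and deep state-space models [9]. In that literature a neuron is called a channel. These theorems do not bound the number of neurons as the error tends to zero. Lanthaler, Li and Stuart [10] showed that one Fourier mode suffices if the number of channels may grow, and they examined the trade-off between channels and modes. Yu et al. [11] bounded the width of operator networks by letting the depth grow.

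Two established methods keep the total number of units fixed. The first uses specially constructed activation functions, as in the theorems of Kolmogorov [12] and of Maiorov and Pinkus [13]. There the number of units still increases with the number of variables. The second shares one neuron among many tasks by an externally timed modulation [14], [15], which makes the network time-varying. This leaves the following question. *With an ordinary sigmoid, no feedback and no external timing, how many neurons does the memory of a nonlinear system cost?*

We show that for signals on $\mathbf R^n$, with two-sided filters, the cost is bounded independently of the system and of the accuracy. The only obstruction to universality with a fixed number of neurons is the response to constant inputs, on which every filter acts as a number. The key step is that a few neurons can extract an almost periodic *clock* of arbitrarily high frequency from the input itself, uniformly over an infinite-dimensional set of inputs.

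Several ingredients are borrowed. The reshaping of a nonlinearity by a fast dither signal is classical [16]. Time sharing comes from [14], [15], and the packing of quantized coordinates into one number goes back to [12]. The clock plays the part of a cross-section of a flow [17]. What we believe to be new is its production by a fixed feedforward network, and the resulting neuron counts.

Section 2 states and proves the results for functionals and shift-invariant systems, together with two lower bounds. Section 3 relates them to the hypotheses of [1] and treats causal dynamical systems.

## 2 Approximation with a Fixed Number of Neurons

Let $X$ be the set of measurable maps $u=(u_1,\dots,u_q):\mathbf R^n\to[-1,1]^q$, with the weak\* topology of $L^\infty$. It is a compact metrizable space. The shift $(T_xu)(y)=u(y+x)$ is jointly continuous in $(x,u)$.

An *input set* is a nonempty closed shift-invariant set $U\subset X$. A continuous functional $f:U\to\mathbf R$ defines the shift-invariant system $(Gu)(x)=f(T_xu)$.

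Throughout, $\sigma$ is a bounded Borel function with $\sigma(s)\to1$ as $s\to+\infty$ and $\sigma(s)\to0$ as $s\to-\infty$. A *network with $N$ neurons* is a map $\Phi$ of the form

$$y_i=\sigma\Big(b_i+\sum_{r=1}^q\xi_{ir}*u_r+\sum_{j<i}\mu_{ij}*y_j\Big),\qquad i=1,\dots,N, \tag{2}$$

$$\Phi u=b_0+\sum_{r=1}^q\xi_{0r}*u_r+\sum_{j=1}^N\mu_{0j}*y_j . \tag{3}$$

Here the $b_i$ are constants, $\xi_{ir}\in L^1(\mathbf R^n)$, and the $\mu_{ij}$ are finite signed measures. The *error* of $\Phi$ is

$$\sup_{u\in U,\ x\in\mathbf R^n}|(\Phi u)(x)-f(T_xu)| .$$

A *static network* is the ordinary network on $\mathbf R^q$ obtained by replacing each convolution with multiplication by a number.

For a unit vector $e$, put $X_e=\{u\in X: T_{te}u=u\text{ for all }t\in\mathbf R\}$. Let $d=d(U)$ be the least positive number of unit vectors $e_1,\dots,e_d$ such that every element of $U\cap X_{e_1}\cap\dots\cap X_{e_d}$ is constant. Always $d\le n$. If all inputs are $\mathbf Z^n$-periodic, then $d=1$: take $e_1$ with rationally independent coordinates and compare Fourier coefficients.

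### 2.1 Main Results

**Theorem 1** *Let $U$ be an input set, and let $f$ be a continuous functional on $U$ which vanishes at every constant input in $U$. Then for every $\epsilon>0$ there is a network with at most $d(2q+3)$ neurons, in four hidden layers, whose error is less than $\epsilon$.* □

If $U$ contains no constant, this applies to every continuous $f$.

For general $f$, let $N(f,\epsilon)$ be the least number of neurons in a network with error less than $\epsilon$. The restriction of $f$ to the constants in $U$ is its *static characteristic*, a continuous function on a compact subset of $\mathbf R^q$. Let $N_0(f,\epsilon)$ be the least number of neurons in a static network approximating this function with uniform error less than $\epsilon$. Put $N_0=0$ if $U$ has no constants.

**Theorem 2** *If $\sigma$ is continuous, then for every input set $U$, every continuous functional $f$ on $U$ and every $\epsilon>0$,*

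$$N_0(f,\epsilon)\ \le\ N(f,\epsilon)\ \le\ N_0(f,\epsilon)+d(2q+3). \tag{4}$$
□

On a bounded domain, shift invariance of the target is not needed.

**Theorem 3** *Let $\Pi\subset\mathbf R^n$ be a compact box with nonempty interior, let $V\subset C(\Pi)$ be compact and bounded by $M_0>0$, and let $\Gamma:V\to C(\Pi)$ be continuous. For $v\in V$, let $\tilde v$ equal $(v+2M_0)/(3M_0)$ on $\Pi$ and $0$ elsewhere. Then for every $\epsilon>0$ there is a network $\Phi$ with five neurons such that*

$$|(\Gamma v)(x)-(\Phi\tilde v)(x)|<\epsilon,\qquad v\in V,\ x\in\Pi. \tag{5}$$
□

The next theorem shows that the additive term in (4) has the right order in $q$, and that the continuum is essential.

**Theorem 4** (a) *For $n=1$ and every $q$, there are $U$ and $f$ with $N_0(f,\frac12)=0$ and $N(f,\frac12)\ge q$.*

(b) *Replace $\mathbf R^n$ by $\mathbf Z$, use summable kernels, and let $\sigma$ be the logistic function. Let $U$ consist of the nonconstant $m$-periodic sequences with values $\pm1$, where $m\ge2$. Then some causal shift-invariant system on $U$ with memory $m$ requires at least $c\,2^{m/6}m^{-7/6}$ neurons for error less than $1$, provided $m$ is large enough. Here $c>0$ is an absolute constant.* □

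### 2.2 Remarks

**Remark 1.** The activation is given in advance. It may be the logistic function, the step function or, after an affine change, $\tanh$. The function $\max(s+1,0)-\max(s,0)$ is also a sigmoid. Hence the upper bounds hold for ReLU networks with $2q+3$ replaced by $4q+6$.

**Remark 2.** If $\sigma$ is continuous, every signal in (2) is a continuous functional of $T_xu$. It is therefore uniformly continuous in $x$, uniformly in $u$. So we may convolve each $\mu_{ij}$ with an approximate identity, and then perturb all kernels in $L^1$, at an arbitrarily small cost. The kernels can thus be chosen from any dense subset of $L^1$, for example the smooth compactly supported functions or the band-limited functions.

**Remark 3.** The theorems count nonlinear elements. The description of the system is stored in the filters, whose complexity and gain grow as $\epsilon\to0$. There is thus no conflict with lower bounds on the number of parameters, such as those of [18]. By (4), any lower bound on channels alone, in this model, is a bound for the static characteristic up to an additive constant.

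### 2.3 Proofs of Main Results

For one direction $e$, the four layers do the following.

Step 1: $q$ neurons turn level crossings of the smoothed input into jumps.

Step 2: The jumps excite a resonant filter. One neuron turns its output into a signal which, at most points, is either a fast square wave or zero.

Step 3: The square wave drives the thresholds of $q$ neurons through a list of levels. Their short-time averages are quantized values of the smoothed input. A filter packs many such values into one integer.

Step 4: Two more neurons, driven in the same way, evaluate an arbitrary function of that integer. A final average suppresses the exceptional points.

Fix $U$ and $e$, and let $Q$ be a unit cube with one edge parallel to $e$. We identify a bounded Borel functional $y$ on $U$ with the signal $x\mapsto y(T_xu)$, so that

$$(\mu*y)(u)=\int y(T_{-x}u)\,d\mu(x).$$

When $u$ is fixed, $y(t)$ means $y(T_{te}u)$. Measures on $\mathbf R$ are regarded as measures on the line $\mathbf Re$. Let $H=1_{(0,\infty)}$, and define

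$$\|y\|_*=\sup_{u\in U}\int_Q|y(T_xu)|\,dx,\qquad \operatorname{cap}(E)=\|1_E\|_* . \tag{6}$$

The set function $\operatorname{cap}$ is a fixed-window form of the orbit capacity of [19]. It is subadditive and shift invariant. By Fubini's theorem, $\operatorname{cap}(E)\le\delta$ if the set $\{t\in[0,1]:T_{te}u\in E\}$ has measure at most $\delta$ for every $u$.

We say that $y_\nu\to y$ *on $E$* if $\|(y_\nu-y)1_E\|_*\to0$ as $\nu\to\infty$.

**Lemma 1** *If $C_1\supset C_2\supset\cdots$ are closed subsets of $U$, then $\operatorname{cap}(C_j)\to\operatorname{cap}(\bigcap_jC_j)$.* □

**Proof.** The functions $\chi_j(u)=\int_Q1_{C_j}(T_xu)\,dx$ are upper semicontinuous, by Fatou's lemma. They decrease to the corresponding function $\chi$ for the intersection. Let $\alpha=\lim\operatorname{cap}(C_j)$. The sets $\{\chi_j\ge\alpha\}$ are nonempty, compact and nested. At a common point, $\chi\ge\alpha$. The reverse inequality is clear. □

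**Lemma 2** (a) *Suppose that $a_\nu\to a$ on $E$, and that $\operatorname{cap}(E\cap\{|a|\le\eta\})\to0$ as $\eta\to0$. Then $\sigma(\nu a_\nu)\to H(a)$ on $E$.*

(b) *Suppose that $y_\nu\to y$ on $E$, and let $\mu$ be a finite signed measure. If every $u\in E'$ satisfies $T_{-x}u\in E$ for $|\mu|$-almost all $x$, then $\mu*y_\nu\to\mu*y$ on $E'$.* □

**Proof.** (a) Where $|a|>\eta$ and $|a_\nu-a|<\eta/2$, the difference is at most $\sup_{|s|\ge\nu\eta/2}|\sigma(s)-H(s)|$, which tends to zero. On the rest of $E$ the difference is bounded. That part has capacity at most

$$\operatorname{cap}(E\cap\{|a|\le\eta\})+2\eta^{-1}\|(a_\nu-a)1_E\|_* .$$

Let $\nu\to\infty$ and then $\eta\to0$.

(b) On $E'$ we have $|\mu*(y_\nu-y)|\le|\mu|*(1_E|y_\nu-y|)$. Apply Fubini's theorem and shift invariance. □

Call a compact set $K\subset U$ *excitable* (along $e$) if for every $\delta>0$ there are signals $v_r=\xi_r*u_r-b$, $r=1,\dots,q$, with $\xi_r\in L^1$, and a number $m>0$, such that:

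(E1) The number of zeros of $v_r(t)$ in $[0,1]$ is bounded uniformly over $u\in U$.

(E2) $\operatorname{cap}(K\setminus O)<\delta$, where $O$ is the open set of those $u$ for which some $v_r(t)$ takes both signs on $(-m,0)$.

**Lemma 3** *Every compact set $K\subset U\setminus X_e$ is excitable.* □

**Proof.** Let $\rho$ be the standard Gaussian density, and put $\theta_r=\rho*u_r$. These functions are bounded and real analytic. They determine $u$, because $\hat\rho$ has no zeros.

Let $O_j$ be the set of $u\in U$ for which some $\partial_e^2\theta_r$ takes both a negative value and a value greater than $1/j$ on the segment $\{te:|t|<j\}$. These sets are open and increasing.

If $u\in X_e$, no shift of $u$ lies in $K$. If $u\notin X_e$, some $\partial_e\theta_r$ is not identically zero, so it is nonzero at almost every $x$. For such $x$, the function $t\mapsto\theta_r(x+te)$ is bounded and nonconstant. It is therefore neither convex nor concave, and $T_xu\in\bigcup_jO_j$. Thus $\operatorname{cap}(K\setminus\bigcup_jO_j)=0$. By Lemma 1, $\operatorname{cap}(K\setminus O_j)<\delta$ for some $j$. Then (E2) holds with

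$$v_r(x)=\partial_e^2\theta_r(x+je)-1/j,\qquad m=2j .$$

For each $u$, the function $t\mapsto v_r(te)$ extends to an entire function. It is not identically zero, because $\theta_r$ is bounded on the line. These entire functions are locally bounded uniformly in $u$, and they converge pointwise when the inputs converge weak\*. So they converge locally uniformly. If the numbers of zeros in $[0,1]$ were unbounded, a convergent subsequence of inputs would contradict Hurwitz's theorem. This proves (E1). □

Let $c$ be a $\{0,1\}$-valued signal and let $\tau>0$. An interval $(t_0,t_0+\tau)$ is a *beat* if $c(t)$ is constant on $(t_0-\tau,t_0)$ and on $(t_0,t_0+\tau)$, with different values. The *sign* of the beat is the sign of this jump. Distinct beats are disjoint. The next lemma is the heart of the proof.

**Lemma 4** *Let $K$ be excitable, and let $\delta,\tau_0>0$. There are $\tau\in(0,\tau_0)$, a Borel functional $c:U\to\{0,1\}$ and a closed set $S\subset U$ with the following properties.*

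(1) *If $u\in S$, then $c(t)=0$ on $[-3\tau,0]$. Moreover, $\operatorname{cap}(K\cap S)<\delta$.*

(2) *For every $u\in U$, the set of $t\in[0,1]$ which lie in no beat and satisfy $T_{te}u\notin S$ has measure less than $\delta$.*

(3) *There are networks with $q+1$ neurons, in two layers, whose last neurons $c_\nu$ satisfy $c_\nu\to c$ on $U$.* □

**Proof.** Take $v_r$, $m$ and $O$ from (E1) and (E2), and put $w=\sum_r2^rH(v_r)$. Along a line, $w(t)$ is a step function. Denote its jump times by $t_j$ and its jumps by $\beta_j\ne0$. A nonempty signed sum of distinct powers of two is nonzero, so $w$ jumps whenever some $v_r$ changes sign. By (E1), there is $k\ge1$ such that, for all $u$, every closed interval of length $m+1$ contains at most $k$ jumps.

*The resonant filter.* Let $\phi(s)=s^k(m-s)^k$. For large $\Lambda$ and $\Omega$, chosen below, let

$$\psi(s)=\phi(s)\,e^{-\Lambda s}\cos\Omega s\quad(0\le s\le m),\qquad\psi(s)=0\quad\text{otherwise}.$$

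The function $\psi$ is Lipschitz. Define $z=\psi'*w$. By (E1) and dominated convergence, $z$ is a continuous functional on $U$. Integration by parts gives

$$z(t)=\sum_{t-m<t_j<t}\beta_j\,\psi(t-t_j).$$

The points $t_j$ and $t_j+m$ divide $[0,1]$ into at most $2k+1$ intervals. On each of them the range of summation is fixed, and

$$z(t)=\operatorname{Re}\big(A(t)e^{(-\Lambda+i\Omega)t}\big),\qquad A(t)=\sum_j\gamma_j\,\phi(t-t_j), \tag{7}$$

where $\gamma_j=\beta_je^{(\Lambda-i\Omega)t_j}\neq0$.

The polynomial $A$ has degree at most $2k$, and it is nonzero whenever the sum is nonempty. Indeed,

$$A=\sum_{l=0}^{2k}\frac{(-1)^l}{l!}\Big(\sum_j\gamma_jt_j^l\Big)\phi^{(l)},$$

and the $\phi^{(l)}$ are linearly independent. There are at most $k$ distinct nodes $t_j$, so the inner sums cannot all vanish, by Vandermonde's determinant. Thus the responses to the jumps never cancel completely, however close the jumps are.

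For $\eta>0$ define

$$c=H(z-\eta),\qquad S=\{u:|z(t)|\le\eta\text{ for }-3\tau\le t\le0\}.$$

We first choose $\Lambda$, $\Omega$ and $\tau$ so that (2) holds *for every* $\eta>0$.

*Proof of (2).* Let $0<\varrho\le1/4$. From each interval on which $A\ne0$, remove the points within $\varrho$ of the real part of a root of $A$. This removes measure at most $4k(2k+1)\varrho$, and leaves at most $(2k+1)^2$ intervals. On each remaining interval, either $A=0$ or $|A'/A|\le B:=2k/\varrho$.

In the second case write $A(t)e^{(-\Lambda+i\Omega)t}=a(t)e^{i\varphi(t)}$, with $a>0$ and $\varphi$ smooth. Then $z=a\cos\varphi$. If $\Lambda\ge2B$, then

$$-2\Lambda\le a'/a\le-\Lambda/2,\qquad|\varphi'-\Omega|\le B. \tag{8}$$

Since $a$ is decreasing, the interval splits into at most three subintervals.

(i) Where $a\le\eta$, we have $T_{te}u\in S$ except on an initial part of length at most $3\tau$. The same is true on an interval where $A=0$.

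(ii) The subinterval where $\eta<a<\eta/\varrho$ has length at most $2\Lambda^{-1}\log(1/\varrho)$, by (8).

(iii) Where $a\ge\eta/\varrho$, put $\alpha=\arccos(\eta/a)$. Then $\pi/2-2\varrho\le\alpha\le\pi/2$, and (8) gives $|\alpha'|\le\Lambda$. We have $c(t)=1$ exactly when $(\varphi-\alpha,\varphi+\alpha)$ contains a multiple of $2\pi$. If $\Omega>B+\Lambda$, both $\varphi+\alpha$ and $\varphi-\alpha$ are strictly increasing. So $c$ jumps up when $\varphi+\alpha\in2\pi\mathbf Z$, and down when $\varphi-\alpha\in2\pi\mathbf Z$. Between consecutive jumps, $\varphi$ increases by an amount in $[\pi-4\varrho,\pi+4\varrho]$. Their distance therefore lies between

$$\tau:=\frac{\pi-4\varrho}{\Omega+B}\qquad\text{and}\qquad\tau':=\frac{\pi+4\varrho}{\Omega-B}.$$

Any stretch without a jump also has length at most $\tau'$. Every jump in the subinterval, other than the first and the last, starts a beat. So, apart from end pieces of total length at most $3\tau'$, the beats cover at least the fraction $\tau/\tau'$ of the subinterval.

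The measure in (2) is consequently at most

$$4k(2k+1)\varrho+(2k+1)^2\Big(\frac{2\log(1/\varrho)}{\Lambda}+6\tau'\Big)+\Big(1-\frac{\tau}{\tau'}\Big). \tag{9}$$

As $\Omega\to\infty$, $\tau'$ tends to zero and the last term tends to a limit smaller than $3\varrho$. Choose first $\varrho$, then $\Lambda$, and then $\Omega$, so that (9) is less than $\delta$ and $\tau<\tau_0$. These choices do not depend on $u$ or $\eta$.

*Proof of (1).* The first assertion follows from the definitions. If $T_{te}u\in O$, the sum in (7) is nonempty. On the corresponding interval, $z$ is then a nonzero analytic function. Hence $\operatorname{cap}(O\cap\{z=0\})=0$, and (E2) gives $\operatorname{cap}(K\cap\{z=0\})<\delta$. By Lemma 1 we can fix $\eta>0$ with $\operatorname{cap}(K\cap\{|z|\le\eta\})<\delta$. This set contains $K\cap S$.

*Proof of (3).* The sets $\{v_r=0\}$ have capacity zero by (E1). So does $\{z=\eta\}$, since the analytic expression (7) is never identically equal to $\eta$. Lemmas 1 and 2 now give

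$$c_\nu:=\sigma\Big(\nu\Big(\sum_{r=1}^q2^r\,\psi'*\sigma(\nu v_r)-\eta\Big)\Big)\longrightarrow c\quad\text{on }U. \tag{10}$$
□

Along a line the zeros of $z-\eta$ are locally finite, and their positions are Borel functions of $u$. The sets defined below in terms of beats are therefore Borel.

**Lemma 5** *Let $F$ be continuous on $U$. Let $\rho$ be a probability density such that the signals $\theta_r=\rho*u_r$ have a common Lipschitz constant $L$. Assume that:*

(1) *$F(u)$ is determined by the values of $\theta_1,\dots,\theta_q$ on a set $\Sigma\subset\mathbf R^n$;*

(2) *for each $\epsilon>0$, every finite union of shifts of $\{|F|\ge\epsilon\}$ is excitable.*

*Then networks with $2q+3$ neurons, in four hidden layers, approximate $F$ with arbitrarily small error.* □

**Proof.** Fix $\epsilon>0$.

*The table.* The set of pairs $(u,u')$ with $|F(u)-F(u')|\ge\epsilon$ is compact. By (1), there are points $x_1,\dots,x_p\in\Sigma$, indices $r_1,\dots,r_p$ and a number $\Delta$, with $1/\Delta$ an integer at least $2$, such that

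$$\max_j|\theta_{r_j}(T_{x_j}u)-\theta_{r_j}(T_{x_j}u')|\le4\Delta\quad\Longrightarrow\quad|F(u)-F(u')|<\epsilon. \tag{11}$$

Put $J=8/\Delta+1$ and $M=(J+1)^p$. Write an integer $0\le l<M$ as $l=\sum_jl_j(J+1)^{j-1}$, with $0\le l_j\le J$. Say that $u$ *fits* $l$ if

$$|\Delta l_j-6-\theta_{r_j}(T_{x_j}u)|\le2\Delta,\qquad j=1,\dots,p. \tag{12}$$

Let $g(l)=F(u')$ for some $u'\in U$ that fits $l$, and let $g(l)=0$ if there is none. Since $|\theta_r|\le1$, no input fits an integer with a digit equal to $J$. By (11), $|g(l)-F(u)|<\epsilon$ whenever $u$ fits $l$.

Put $g(M)=0$ and $C=1+2\sum_{l<M}|g(l)-g(l+1)|$. Define two symmetric probability measures $\pi_+$ and $\pi_-$ as follows. For $0\le l<M$, the measure $\pi_\pm$ gives each of the points $l+\frac32$ and $-l-\frac32$ the mass $(g(l)-g(l+1))^\pm/C$, where $(\cdot)^\pm$ are the positive and negative parts. Its remaining mass is at $0$. Summation gives

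$$\pi_+\big((l+1,\infty)\big)-\pi_-\big((l+1,\infty)\big)=g(l)/C,\qquad0\le l<M. \tag{13}$$

Choose $h\in(0,1/n]$ so that $|F(T_{-x}u)-F(u)|<\epsilon$ for all $u\in U$ and $x\in[0,h]^n$. All these choices are made before the clock is constructed.

*The threshold patterns.* Let $R\ge3$ be an integer. Put $x_0=0$ and

$$K=\bigcup_{j=0}^pT_{x_j}\{|F|\ge\epsilon\}.$$

Apply Lemma 4 with $\delta=1/R$, taking $\tau\le1/2$ so small that $L\tau\le\Delta/(6R)$. Let $\ell=\tau/R^2$.

Let $A_0$, $A_+$ and $A_-$ be $\ell$-periodic step functions. Over one period, $A_0$ is to be uniformly distributed on the $J$ points $j\Delta$, $|j|\le4/\Delta$, and $A_\pm$ is to have distribution $\pi_\pm$. For $0\le s<\tau$ put

$$P_0(s)=A_0(s)+\frac{\Delta}{R}\Big\lfloor\frac{Rs}{\tau}\Big\rfloor,\qquad P_\pm(s)=A_\pm(s),$$

and let these functions vanish elsewhere. Their distributional derivatives are finite sums of point masses in $[0,\tau]$, of total mass zero. Define

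$$\omega_0=P_0'*c,\qquad\omega_\pm=P_\pm'*c .$$

On a beat $(t_0,t_0+\tau)$ of sign $\varsigma$, we have

$$\omega_0(t)=\varsigma P_0(t-t_0),\qquad\omega_\pm(t)=\varsigma P_\pm(t-t_0) \tag{14}$$

except at finitely many points. If $u\in S$, all three signals vanish on $[-2\tau,0]$.

*The network with ideal thresholds.* Let $\lambda$ be the uniform probability measure on $[0,\ell]$, and define

$$\zeta_r=H(\theta_r+2-\omega_0),\qquad D_r=J\,\lambda*\zeta_r,\qquad Z(u)=\sum_{j=1}^p(J+1)^{j-1}D_{r_j}(T_{x_j}u), \tag{15}$$

$$y_\pm=H(Z+1-\omega_\pm),\qquad Y=C\,\lambda*(y_--y_+). \tag{16}$$

Divide each beat into $R$ open *blocks* of equal length, numbered $i=0,\dots,R-1$. Call block $i$ *bad* if, for some $r$, the distance from $\theta_r(t_0)+2-\varsigma i\Delta/R$ to $\Delta\mathbf Z$ is less than $\Delta/(3R)$. Otherwise call it *good*. Each $r$ makes at most one block of a beat bad.

Let $W'$ be the set of $u$ for which $[-2\ell,0]$ lies in a good block. Put

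$$W=W'\cup(S\setminus K),\qquad E=\{u:T_{x_j}u\in W\text{ for }j=0,\dots,p\}.$$

The beats that meet $[0,1]$ have total length at most $2$. In each beat, the bad blocks and the initial segments of length $2\ell$ of all blocks occupy at most the fraction $(q+2)/R$. Parts (1) and (2) of Lemma 4 therefore give

$$\operatorname{cap}(U\setminus W)\le\frac{2q+6}{R},\qquad\operatorname{cap}(U\setminus E)\le\frac{(p+1)(2q+6)}{R}. \tag{17}$$

Suppose that $u\in W'$, with block number $i$. Throughout the block, $\theta_r(t)+2$ stays at distance at least $\Delta/(6R)$ from all the levels $\varsigma i\Delta/R+j\Delta$. By (14), in every interval of length $\ell$ in the block, $\omega_0$ spends equal time at the $J$ levels with $|j|\le4/\Delta$. Hence $D_r(t)$ is constant on $[-\ell,0]$, and equals the number of these levels below $\theta_r(0)+2$:

$$D_r=\frac4\Delta+1+\Big\lfloor\frac{\theta_r(0)+2}{\Delta}-\frac{\varsigma i}{R}\Big\rfloor,\qquad\text{so that}\qquad|\Delta D_r-6-\theta_r(0)|\le2\Delta. \tag{18}$$

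If instead $u\in S$, then $\theta_r+2-\omega_0\ge1$ on $[-2\ell,0]$, and $D_r=J$ on $[-\ell,0]$.

Now let $u\in E$. By the preceding paragraph, $Z(t)$ is a constant integer $l\in[0,M)$ on $[-\ell,0]$. If $u\in W'$, then (14) and the symmetry of $\pi_\pm$ give

$$(\lambda*y_\pm)(u)=1-\pi_\pm\big((l+1,\infty)\big),$$

so $Y(u)=g(l)$ by (13). If $u\in S$, then $y_\pm=1$ on $[-\ell,0]$, so $Y(u)=0$. There are two cases.

- All the $T_{x_j}u$ lie in $W'$. Then $u$ fits $l$ by (18), and $|Y(u)-F(u)|<\epsilon$.
- Some $T_{x_j}u$ lies in $S\setminus K$. Then $|F(u)|<\epsilon$ by the definition of $K$. Also $Y(u)=0$, because either $u\in S$ or $l$ has a digit equal to $J$.

We conclude that

$$|Y-F|<\epsilon\quad\text{on }E. \tag{19}$$

*Passage to $\sigma$.* Replace $c$ by $c_\nu$ from (10), and replace $H(\cdot)$ by $\sigma(\nu\,\cdot)$ in (15) and (16). Mark the resulting signals with the index $\nu$. The three signals $\omega$ converge on $U$, by Lemma 2(b).

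Let $E_1$ be the set where $|\theta_r+2-\omega_0|\ge\Delta/(6R)$ for all $r$. By Lemma 2(a), $\zeta_{r,\nu}\to\zeta_r$ on $E_1$.

Let $E_2$ be the set of $u$ such that $|Z+1-\omega_\pm|\ge1/2$ for both signs, and $T_{x_j+te}u\in E_1$ for all $j\ge1$ and almost all $t\in[-\ell,0]$. By Lemma 2(b) and then 2(a), $y_{\pm,\nu}\to y_\pm$ on $E_2$.

If $u\in E$, the analysis above shows that $T_{te}u\in E_2$ for almost all $t\in[-\ell,0]$. Here we use that $Z+1$ is a positive integer, whereas $\omega_\pm$ is zero or a half-integer. Hence $Y_\nu\to Y$ on $E$.

Let $\chi$ be the uniform probability density on $[0,h]^n$, and put $\Phi_\nu=\chi*Y_\nu$. This is the output of a network whose four layers have $q$, $1$, $q$ and $2$ neurons. The cube $[0,h]^n$ fits in a translate of $Q$, so $\sup|\chi*y|\le h^{-n}\|y\|_*$ for every $y$. Also $|Y_\nu|\le2C\sup|\sigma|$. From (17), (19) and the choice of $h$,

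$$\limsup_{\nu\to\infty}\ \sup_U|\Phi_\nu-F|\le2\epsilon+h^{-n}\big(2C\sup|\sigma|+\sup|F|\big)\frac{(p+1)(2q+6)}{R}. \tag{20}$$

The numbers $h$, $C$ and $p$ do not depend on $R$. Taking $R$ large and then $\nu$ large makes the error less than $3\epsilon$. □

The theorems now follow quickly.

**Proof of Theorem 1.** Take $e_1,\dots,e_d$ as in the definition of $d$, and fix a metric on $X$. For nonconstant $u\in U$ put

$$F_i(u)=f(u)\,\frac{\operatorname{dist}(u,X_{e_i})}{\sum_{j=1}^d\operatorname{dist}(u,X_{e_j})},$$

and put $F_i=0$ at constants. Since $|F_i|\le|f|$ and $f$ vanishes at constants, each $F_i$ is continuous. Moreover $f=\sum_iF_i$, and $F_i$ vanishes on $U\cap X_{e_i}$.

The set $X_{e_i}$ is shift invariant. So every finite union of shifts of $\{|F_i|\ge\epsilon\}$ is a compact subset of $U\setminus X_{e_i}$, and it is excitable along $e_i$ by Lemma 3. Apply Lemma 5 to each $F_i$, with $\rho$ Gaussian and $\Sigma=\mathbf R^n$, and add the $d$ networks. □

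**Proof of Theorem 2.** On a constant input every signal in (2) is constant. The network then acts as the static network whose weights are the total masses of the filters. This proves the first inequality.

For the second, we may assume that $U$ contains constants, since otherwise Theorem 1 applies directly. The number $N_0(f,\epsilon)$ is finite by [2]. Take a static network with that many neurons and with error $\epsilon_0<\epsilon$. Feed it with $\rho*u$, where $\rho$ is Gaussian. The result is a network of the form (2), (3). Its output is a continuous functional $f_1$, with $|f-f_1|\le\epsilon_0$ at the constants of $U$. Put

$$f_2=\operatorname{sign}(f-f_1)\,\max(|f-f_1|-\epsilon_0,\,0).$$

Then $f_2$ is continuous, vanishes at constants, and satisfies $|f-f_1-f_2|\le\epsilon_0$. By Theorem 1, $d(2q+3)$ further neurons approximate $f_2$ with error less than $\epsilon-\epsilon_0$. □

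**Proof of Theorem 3.** Let $U=\{T_x\tilde v:v\in V,\ x\in\mathbf R^n\}\cup\{0\}$. This set is closed, because $V$ is compact and $T_x\tilde v\to0$ weak\* as $|x|\to\infty$, uniformly in $v$. Its nonzero elements have compact support, so $d(U)=1$.

The support of $T_x\tilde v$ is $\Pi-x$, which determines $x$. Hence $(v,x)\mapsto T_x\tilde v$ is a homeomorphism of $V\times\Pi$ onto a compact subset of $U\setminus\{0\}$. By Tietze's theorem there is a continuous $f$ on $U$ with $f(0)=0$ and $f(T_x\tilde v)=(\Gamma v)(x)$ for $x\in\Pi$. Apply Theorem 1 with $q=1$. □

**Proof of Theorem 4.** (a) Let $U$ consist of the inputs $u(t)=\operatorname{Re}(\gamma e^{it})$, with $\gamma\in\mathbf C^q$ and $|\gamma|\le1$. Let $f(u)=|\gamma|^2$. The only constant in $U$ is $0$, so $N_0=0$.

If $N<q$, the $N$ linear equations $\sum_r\hat\xi_{jr}(1)\gamma_r=0$, $j=1,\dots,N$, have a solution with $|\gamma|=1$. For the corresponding $u$, the neurons respond identically to $u$, $-u$ and $0$. Thus $\Phi u+\Phi(-u)-2\Phi0=0$, whereas $f(u)+f(-u)-2f(0)=2$. The error is at least $1/2$.

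(b) The set $U$ has at least $(2^m-2)/m$ shift orbits. Any assignment of a constant output $\pm1$ to each orbit is a causal shift-invariant system with memory $m$.

On $m$-periodic inputs, the output at time $0$ of a network with at most $N$ neurons, $N\ge1$, is computed by an ordinary feedforward network of fixed architecture. This network has $Nm$ logistic units and $O(N^2m^2)$ weights. Karpinski and Macintyre [20] proved that the signs of the outputs of such an architecture, with $k$ units and $w$ weights, form a class of VC dimension $O(k^2w^2)$.

If $N$ neurons suffice for every assignment, a set of orbit representatives is shattered. Hence $(2^m-2)/m=O(N^6m^6)$, which gives the assertion. □

## 3 Application to Dynamical Systems

We first check that the systems of [1, Section 3] are covered when they are shift invariant and their inputs are bounded. Let $U^\circ\subset X$ be shift invariant. Assume that its restrictions to each cube $[-a,a]^n$ form a compact set in $C$ or in $L^p$. Let $f_a(u)$ be the output at $0$ when $u$ is set to zero outside this cube, and assume that $f_a$ is continuous on the set of restrictions. Approximately finite memory implies that $(Gu)(0)$ is a uniform limit of such functionals on $U^\circ$.

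Let $U$ be the closure of $U^\circ$ in $X$. On a norm-compact set of restrictions, the norm and weak\* topologies agree. So $U$ has the same restrictions as $U^\circ$, and each $f_a$ is continuous on $U$. The uniform limit extends to a continuous functional $f$ on $U$. Theorems 1 and 2 therefore apply, with the constants taken in the closure $U$.

Now let $n=q=1$. Call $f$ *causal* if $f(u)$ depends only on the restriction of $u$ to $(-\infty,0)$. Call a network *causal* if all its filters are supported in $[0,\infty)$. The Gaussian filter of Lemma 3 is no longer allowed. We replace it with a chain of first-order filters, of the Laguerre type used in [4].

**Theorem 5** *Let $n=q=1$, and let $U$ be an input set which contains no constant. Then for every causal continuous functional $f$ on $U$ and every $\epsilon>0$, there is a causal network with five neurons such that*

$$|f(T_tu)-(\Phi u)(t)|<\epsilon,\qquad u\in U,\ t\in\mathbf R. \tag{21}$$

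*If $\sigma$ is continuous, every filter can be taken to be a stable finite-dimensional linear system.* □

**Proof.** For $j\ge1$ let $\rho_j(t)=t^{j-1}e^{-t}/(j-1)!$ for $t\ge0$, and $\rho_j(t)=0$ for $t<0$. Put $L_j(u)=(\rho_j*u)(0)$.

Suppose that all the $L_j(u)$ have the same value $a$. Then the Laplace transform of $u(-t)-a$, $t>0$, vanishes at the point $1$ together with all its derivatives. So $u=a$ on $(-\infty,0)$, and $T_{-t}u$ tends to the constant $a$ as $t\to\infty$. This is impossible for $u\in U$. By compactness, there is $k\ge2$ such that $L_1(u),\dots,L_k(u)$ are not all equal for any $u\in U$.

Put $\theta=\rho_k*u$ and $v=\theta'=(\rho_{k-1}-\rho_k)*u$. We have

$$\Big(1+\frac{d}{dt}\Big)^j\theta=\rho_{k-j}*u\quad(j<k),\qquad\Big(1+\frac{d}{dt}\Big)^k\theta=u. \tag{22}$$

Hence $v,v',\dots,v^{(k-2)}$ never vanish at the same time. By compactness and shift invariance, the largest of their absolute values has a positive lower bound. These functions also have a common Lipschitz constant. By Rolle's theorem, all intervals shorter than some fixed length contain at most $k-2$ zeros of $v$. This is (E1).

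Next, there is $m$ such that $v$ takes both signs on $(-m,0)$ for every $u\in U$. Otherwise, shifting and passing to a limit gives an input $u\in U$ for which $\theta$ is monotone on $\mathbf R$. Since $\theta$ is bounded, any limit point of $T_{-t}u$ as $t\to\infty$ has constant $\theta$. This contradicts the preceding paragraph. Thus (E2) holds with $O=U$, and every compact subset of $U$ is excitable through a causal filter.

By (22), the values of $\theta$ on $\Sigma=(-\infty,0]$ determine the past of $u$, and hence $f(u)$. Apply Lemma 5 with $e=1$ and $\rho=\rho_k$. The remaining filters are built from $\psi'$, $P_0'$, $P_\pm'$, $\lambda$, $\chi$ and the point masses at $-x_j\ge0$. All of these are causal.

The last assertion follows as in Remark 2, with a causal approximate identity, because finite sums of decaying exponentials are dense in $L^1(0,\infty)$. □

**Remark 4.** Suppose that $n=1$, $\sigma$ is continuous and $U$ contains constants. By Remark 2, the filters in Theorem 2 may be supported in some interval $[-a,a]$. Delaying the $i$-th neuron by $ia$ and the output by $(N+1)a$ makes the network causal. It then approximates the delayed output of the system. We do not know whether a bound like (4) holds for causal networks without delay when constant inputs are allowed.

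**Example 1.** Consider $s'=g(s,u(t))$, where $g$ is continuously differentiable, $\partial g/\partial s\le-1$ and $|\partial g/\partial u|\le L$. Each bounded continuous input has a unique bounded solution $s_u$ on $\mathbf R$, and

$$|s_u(0)-s_{\bar u}(0)|\le L\int_{-\infty}^0e^{t}\,|u(t)-\bar u(t)|\,dt .$$

Let $U$ consist of the $1$-Lipschitz inputs, bounded by $1$, whose oscillation on every closed unit interval is at least a fixed $\delta\in(0,\frac12]$. This is an input set without constants, and $f(u)=s_u(0)$ is causal and continuous on it. By Theorem 5, five logistic neurons joined by stable finite-dimensional filters reproduce $s_u(t)$ to any accuracy, for all $u\in U$ and all times.

For the time-varying Lipschitz equation on a finite interval in [1, Example 1], Theorem 3 approximates the whole trajectory with five neurons and two-sided filters.

**Example 2.** Let $V$ be a compact set of continuous functions on the torus $\mathbf T^n$, bounded by $1$. Let $\Gamma:V\to C(\mathbf T^n)$ be any continuous operator. Append to each input the fixed second component $u_2(x)=n^{-1}\sum_i\cos2\pi x_i$.

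Since $u_2$ has a unique maximum point on the torus, the shifts of the pairs $(v,u_2)$ form an input set homeomorphic to $V\times\mathbf T^n$. It contains no constant and has $d=1$. Apply Theorem 1 to $f(T_x(v,u_2))=(\Gamma v)(x)$. Seven neurons then approximate $\Gamma$, in every dimension $n$.

For continuous $\sigma$, Remark 2 allows each filter to use only finitely many Fourier modes. Thus Fourier neural operators with skip connections and this positional input are universal at *fixed width and fixed depth*, when only the number of modes grows. This is the opposite end of the trade-off studied in [10].

## 4 Conclusion

For continuous shift-invariant systems on compact sets of bounded signals on $\mathbf R^n$, and any prescribed continuous sigmoid, we have determined the number of neurons in a network with two-sided filters up to an additive constant. It is the number required by the static characteristic. For time signals with $q$ components, the worst-case additional cost lies between $q$ and $2q+3$. Five neurons also suffice causally for a scalar input set without constants. For logistic networks, no such bound exists in discrete time.

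The best additive constant, the necessity of the factor $d$, and causal approximation without delay in the presence of constant inputs remain open.

## References

[1] T. Chen and H. Chen, "Approximations of continuous functionals by neural networks with application to dynamic systems", *IEEE Trans. Neural Networks*, Vol. 4, pp. 910-918 (1993).

[2] G. Cybenko, "Approximation by superpositions of a sigmoidal function", *Math. Control Signals Systems*, Vol. 2, pp. 303-314 (1989).

[3] G. Palm, "On representation and approximation of nonlinear systems", *Biological Cybernetics*, Vol. 31, pp. 119-124 (1978).

[4] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series", *IEEE Trans. Circuits and Systems*, Vol. 32, pp. 1150-1161 (1985).

[5] I. W. Sandberg, "Approximation theorems for discrete-time systems", *IEEE Trans. Circuits and Systems*, Vol. 38, pp. 564-566 (1991).

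[6] A. D. Back and A. C. Tsoi, "FIR and IIR synapses, a new neural network architecture for time series modeling", *Neural Computation*, Vol. 3, pp. 375-385 (1991).

[7] D. Yarotsky, "Universal approximations of invariant maps by neural networks", arXiv:1804.10306.

[8] N. Kovachki, S. Lanthaler and S. Mishra, "On universal approximation and error bounds for Fourier neural operators", *J. Machine Learning Research*, Vol. 22 (2021).

[9] S. Wang and B. Xue, "State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory", *Advances in Neural Information Processing Systems*, Vol. 36 (2023).

[10] S. Lanthaler, Z. Li and A. M. Stuart, "Nonlocality and nonlinearity implies universality in operator learning", arXiv:2304.13221.

[11] A. Yu, C. Becquey, D. Halikias, M. E. Mallory and A. Townsend, "Arbitrary-depth universal approximation theorems for operator neural networks", arXiv:2109.11354.

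[12] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition", *Dokl. Akad. Nauk SSSR*, Vol. 114, pp. 953-956 (1957).

[13] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks", *Neurocomputing*, Vol. 25, pp. 81-91 (1999).

[14] L. Appeltant et al., "Information processing using a single dynamical node as complex system", *Nature Communications*, Vol. 2, 468 (2011).

[15] F. Stelzer, A. Röhm, R. Vicente, I. Fischer and S. Yanchuk, "Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops", *Nature Communications*, Vol. 12, 5164 (2021).

[16] G. Zames and N. A. Shneydor, "Dither in nonlinear systems", *IEEE Trans. Automatic Control*, Vol. 21, pp. 660-667 (1976).

[17] W. Ambrose and S. Kakutani, "Structure and continuity of measurable flows", *Duke Math. J.*, Vol. 9, pp. 25-42 (1942).

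[18] S. Lanthaler and A. M. Stuart, "The parametric complexity of operator learning", arXiv:2306.15924.

[19] M. Shub and B. Weiss, "Can one always lower topological entropy?", *Ergodic Theory and Dynamical Systems*, Vol. 11, pp. 535-546 (1991).

[20] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks", *J. Computer and System Sciences*, Vol. 54, pp. 169-176 (1997).
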